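# THE EXACT LARGE SAMPLE RANGE OF THE POSTERIOR UNDER SYMMETRIC UNIMODAL CONTAMINATION OF THE LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve, for large samples, the extremal problem of likelihood robustness for a real location parameter under $\epsilon$-contamination by arbitrary symmetric unimodal densities. The base density and the true error density are assumed smooth, symmetric and unimodal, and they satisfy a moment condition (six moments when the base is normal). The prior may vary over densities that are uniformly bounded, and bounded below near the true value. The range of the posterior mean and the shortest robust credible interval then both have half-length asymptotic to $\kappa n^{-1/3}\log n$, and we identify $\kappa$. Every subinterval of the limiting range has upper posterior probability tending to one. Outside this range we find the exact exponential rate at which the upper probability decays. Contaminants with a bounded number of uniform components give a strictly smaller range. For normal data, a normal base, a flat prior and $\epsilon$ of order $n^{-\gamma}$, we find the exponent of the robust length for every $\gamma\ge0$. In that case the usual interval has lower probability tending to zero if $\gamma<1$, and is asymptotically robust if $\gamma>1$.

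KEY WORDS: Likelihood robustness, $\epsilon$-contamination, Symmetric unimodal, Cube root asymptotics.

## 1 Introduction

A global robustness analysis replaces an uncertain ingredient of a Bayesian model by a class, and reports the range of the resulting answers. One hopes that this range becomes small as data accumulate. For classes of priors and of losses the question has been studied by Sivaganesan (1996) and Abraham & Cadre (2004), among others. Classes of likelihoods are harder, because the perturbation enters once for every observation.

Lavine (1991) introduced nonparametric classes of sampling models, and found trivial bounds unless the densities are kept away from zero and infinity. Owhadi, Scovel & Sullivan (2015) showed that arbitrarily small total variation perturbations of a model can produce any posterior conclusion, whatever the sample size. Shyamalkumar (1996) proposed to exclude implausible models through their shape. His main example contaminates a normal location model by all symmetric unimodal densities, bounded or not. He bounded the extrema by means of finitely exchangeable laws and obtained useful numbers for four observations. This leaves open whether the shape restriction still protects the inference in large samples, and what it costs.

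The asymptotic theory of misspecified posteriors, as in Bunke & Milhaud (1998) and Kleijn & van der Vaart (2012), concerns one likelihood fixed in advance. The asymptotic results of Di Noia, Ruggeri & Mira (2024) concern local sensitivity to a distortion of the likelihood. In a global analysis the likelihood is chosen from an infinite dimensional class after the data are seen. We know of no earlier determination of the size of the range for Shyamalkumar's class.

In this paper we determine it, constant included. Under the smoothness, moment and prior conditions of Section 2, and for fixed $\epsilon$, the posterior can be concentrated near any point within $\kappa n^{-1/3}\log n$ of the true value, and no further out. Here
$$\kappa=\left(\frac{16\,p(0)}{81\,J^2}\right)^{1/3},$$
where $p$ is the true error density and $J$ is the least curvature of the expected log likelihood over the class. So the shape restriction does remove brittleness, but robust intervals are longer than the usual ones by a factor of order $n^{1/6}\log n$. Theorem 3.1 also gives the exact large deviation rate of the upper posterior probability. Section 4 shows that contaminants of bounded complexity do not attain the range and, for normal data, finds how fast $\epsilon$ must vanish for the usual analysis to be robust.

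The difficulty is that a posterior probability is a ratio of two forms of degree $n$ in the contaminant. We use Jensen's inequality to bound it through a functional that is linear in the *logarithm* of the density. This functional is a mixture of counts in moving windows, and the bound turns out to be sharp. Maximizing the count in one window gives the mode estimator of Chernoff (1964), which explains the cube root; see also Kim & Pollard (1990) and, for quasi-posteriors, Jun, Pinkse & Wan (2015). The logarithm and the constant come from choosing windows on all polynomial scales at once. Lemma 3.5, which handles one scale, adapts the ideas behind the functional laws for empirical increments of Deheuvels & Mason (1992).

## 2 Notations

The observations $X_1,\dots,X_n$ are i.i.d. with density $p(x-\theta_0)$, and $g$ is the base density. We assume the following throughout.

**(A)** $g$ is even and positive, $g'<0$ on $(0,\infty)$, and $\log g$ has a bounded continuous second derivative.

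**(B)** $p$ is even, twice continuously differentiable and nonincreasing on $(0,\infty)$, and $\int|\log g|^3p<\infty$.

The normal, logistic and Student densities satisfy (A). The density $p$ need not belong to the class of models.

Let $\mathcal Q$ be the set of even functions $q\ge0$ that are nonincreasing and left continuous on $(0,\infty)$ and satisfy $\int q\le1$. Each is a mixture of the uniform densities $U_r$ on $[-r,r]$, and $q(x)\le1/(2|x|)$. Put
$$\mathcal F(\epsilon)=\{(1-\epsilon)g+\epsilon q:\ q\in\mathcal Q\}.$$
These classes increase with $\epsilon$, since $g\in\mathcal Q$. We fix $0<\epsilon<1$ and $\gamma\ge0$, and write $\epsilon_n=\epsilon n^{-\gamma}$ and $\mathcal F_n=\mathcal F(\epsilon_n)$. The case $\gamma=0$ is that of a fixed class.

Let $\Gamma$ be a nonempty class of prior densities, possibly improper. We assume that for one constant $B\ge1$, every $\pi\in\Gamma$ satisfies $\pi\le B$ everywhere and $\pi\ge1/B$ on $[\theta_0-1/B,\theta_0+1/B]$. The posterior $\Pi_{f,\pi}$ has density proportional to $\pi(\theta)\prod_if(X_i-\theta)$. Its supremum and infimum over $\mathcal F_n\times\Gamma$ are denoted by $\overline P$ and $\underline P$. For a fixed $\alpha\in(0,1)$, let $\Lambda_n$ be the infimum of the lengths of intervals $S$ with $\underline P(S)\ge1-\alpha$.

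Allowing $\int q<1$ is only a convenience. For $n\ge3$ distinct observations, replace $q$ by $q+(1-\int q)U_R$ and let $R\to\infty$. By dominated convergence, posterior probabilities and means converge to those for $q$. So their extrema are the same as over contaminants of mass one.

For $f\in\mathcal F_n$ define a measure $\mu_f$ on $(0,\infty)$ by $\mu_f[r,r')=\log f(r)-\log f(r')$, and put
$$J(f)=2\int|p'|\,d\mu_f,\qquad 
J=\begin{cases}\inf_{f\in\mathcal F(\epsilon)}J(f),&\gamma=0,\\ J(g),&\gamma>0.\end{cases}$$
If $f$ is even and $(\log f)''$ is bounded and continuous, integration by parts gives $J(f)=-\int p\,(\log f)''$. The scales are
$$\delta=n^{-1/3}\log n,\qquad \sigma=(n\delta\log n)^{1/2}=n^{1/3}\log n,\qquad v=n\delta^2=\sigma\log n.$$
When $\gamma<1/3$ we also put
$$\lambda=\tfrac13-\gamma,\qquad A=\tfrac43\,p(0)^{1/2}\lambda^{3/2},\qquad \kappa=\Big(\frac{3A^2}{J^2}\Big)^{1/3}=\lambda\Big(\frac{16\,p(0)}{3J^2}\Big)^{1/3}.$$

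In proofs we take $\theta_0=0$. We write
$$H(x)=1+\log\frac{g(0)}{g(x)},\qquad N(\theta,r)=\#\{i:|X_i-\theta|\le r\},\qquad m(\theta,r)=\int_{\theta-r}^{\theta+r}p,$$
and $Z=N-nm$. Constants $c,C>0$ and all $o_P$ terms are uniform in $f$ and $\pi$. The abbreviation w.h.p. means "on an event whose probability tends to one", and probabilities are outer where necessary.

## 3 Main Result

We begin with two elementary facts. First, w.h.p. every interval $\Delta$ satisfies
$$\Big|\#\{i:X_i\in\Delta\}-n\int_\Delta p\Big|\le C\Big\{\Big(n\log n\int_\Delta p\Big)^{1/2}+\log n\Big\}.\tag{1}$$
To see this, apply Bernstein's inequality to the $O(n^2)$ intervals with endpoints at the $j/n$ quantiles, and sandwich $\Delta$ between two of them. Second, (B) gives, for $0\le s\le\theta$,
$$m(s,r)-m(\theta,r)=\int_s^\theta\{p(r-y)-p(r+y)\}\,dy,\tag{2}$$
and the integrand is nonnegative.

**Lemma 3.1** *Let $f\in\mathcal F_n$.*

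*(a) $\mu_f[r,1)\le C+\log^+(n^{-\gamma}/r)$ for $r\le1$, and $\mu_f[1,r)\le CH(r)$ for $r\ge1$.*

*(b) $\mu_f(dr)\ge(1-\epsilon_n)|g'(r)|f(r)^{-1}dr\ge\mu_*(dr):=2(1-\epsilon)r|g'(r)|\,dr$.*

*(c) $H(x+y)\le CH(x)$ for $|y|\le3$, and $p(r-1)\le CH(r)^{-3}$ for $r\ge1$. Moreover $\int_{[1,\infty)}p(r-1)^{1/2}\mu_f(dr)\le C$.*

PROOF. Part (a) follows from $(1-\epsilon)g(r)\le f(r)\le\min\{g(0)+\epsilon_n/(2r),\,1/(2r)\}$. For (b), the absolutely continuous part of $\mu_f$ has density $-f'/f$, and $-f'\ge(1-\epsilon_n)|g'|$.

Since $H\ge1$ and $H''$ is bounded, $H'^2\le CH$. So $\sqrt H$ is Lipschitz, which gives the first claim of (c). For $r\ge2$, Markov's inequality gives $p(r-1)\le P(X_1>r-2)\le CH(r-2)^{-3}$, and the second claim follows. By (a), the set $\{r\ge1:2^j\le H(r)<2^{j+1}\}$ has $\mu_f$-measure at most $C2^j$. The integral is therefore at most $C\sum_j2^{j-3j/2}$. □

**Lemma 3.2** *We have $0<J<\infty$, and the following hold.*

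*(a) There are $y_0,R_0>0$ such that, for $f\in\mathcal F_n$ and $0\le2s\le\min(\theta,y_0)$,*
$$\int_{(1/R_0,R_0)}\{m(s,r)-m(\theta,r)\}\,\mu_f(dr)\ge c\min(\theta,1)^2.$$

*(b) For each $\eta>0$ there is $R$ such that $2\int_{(1/R,R)}|p'|\,d\mu_f\ge J-\eta$ for all $n\ge R$ and $f\in\mathcal F_n$.*

*(c) For each $\eta>0$ there are $J'\in[J,J+\eta]$ and a bounded $q_0\in\mathcal Q$ with $\int q_0<1$, such that $f_0=(1-\epsilon_n)g+\epsilon_nq_0$ satisfies, for every $K$,*
$$\sup_{|\tau|\le K}\Big|\sum_i\log\frac{f_0(X_i-\tau\delta)}{f_0(X_i)}+\frac{vJ'\tau^2}{2}\Big|=o_P(v).$$

PROOF. We have $0<2\int|p'|\,d\mu_*\le J\le J(g)=\int pH''<\infty$.

(a) Choose $R_0$ so that $p$ is not constant on $(1/R_0,R_0)$. The function $y\mapsto\int_{1/R_0}^{R_0}\{p(r-y)-p(r+y)\}\mu_*(dr)$ is nonnegative for $y\ge0$, vanishes at zero, and has positive derivative there. Now use (2) and Lemma 3.1(b).

(b) Otherwise there are $R_k\to\infty$, $n_k\to\infty$ and $f_k\in\mathcal F_{n_k}$ violating the inequality. By Helly's theorem and Fatou's lemma, a subsequence of $f_k$ converges at continuity points in $(0,\infty)$ to some $f$. This limit lies in $\mathcal F(\epsilon)$ if $\gamma=0$, and equals $g$ if $\gamma>0$. Along the subsequence $\mu_{f_k}\to\mu_f$ vaguely, so $J(f)\le J-\eta$. This is a contradiction.

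(c) If $\gamma>0$, take $q_0=0$. If $\gamma=0$, start from $f=(1-\epsilon)g+\epsilon q$ with $J(f)<J+\eta/2$. Replace $q$ by $q_R(x)=q(|x|\vee R^{-1})1\{|x|\le R\}$. This increases $J(f)$ by at most
$$C|p'(R)|H(R)+2\int_{(0,1/R)\cup(R,\infty)}|p'|H'.$$
The integral tends to zero. Since $\int_j^{j+1}|p'|\le p(j)\le CH(j+1)^{-3}$, the first term also tends to zero along a suitable sequence of values of $R$.

Fix such a large $R$. Convolve $q_R$ with a smooth symmetric unimodal density on $[-\zeta,\zeta]$, and multiply by $1-\zeta$. The result $q_0$ lies in $\mathcal Q$, because convolution preserves symmetric unimodality (Wintner (1938)). As $\zeta\to0$, the corresponding measures $\mu$ converge weakly on $[0,R+2]$ and agree beyond it. So $J(f_0)\le J+\eta$ for small $\zeta$.

In both cases $(\log f_0)'$ is odd and square integrable under $p$, and $(\log f_0)''$ is bounded and continuous. Neither depends on $n$. Taylor's formula and the law of large numbers give the assertion with $J'=J(f_0)$, the linear term being $O_P(\delta\sqrt n)=o_P(v)$. □

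The next lemma is the linearization. Put $L_f(\theta)=\sum_i\log f(|X_i-\theta|\vee n^{-3})$. For $0<u\le1/B$, the definition of $\mu_f$ gives
$$T_f(\theta):=L_f(\theta)-\frac1u\int_0^uL_f(s)\,ds=\int_{[n^{-3},\infty)}\Big\{N(\theta,r)-\frac1u\int_0^uN(s,r)\,ds\Big\}\mu_f(dr).\tag{3}$$

**Lemma 3.3** *W.h.p., for all $f$, $\pi$, $u$ and all Borel sets $S$ of finite Lebesgue measure $|S|$,*
$$\Pi_{f,\pi}(S)\le Cu^{-1}(|S|+n)\exp\Big\{\sup_ST_f\Big\}.$$

PROOF. W.h.p. all gaps between observations exceed $2n^{-3}$. Then at most one observation is within $n^{-3}$ of any $\theta$. As $f(n^{-3})\ge c$,
$$e^{L_f(\theta)}\le\prod_if(X_i-\theta)\le e^{L_f(\theta)}\Big\{1+C\sum_if(X_i-\theta)\Big\}.$$
The numerator of the posterior probability is thus at most $B(|S|+Cn)\sup_Se^{L_f}$. By Jensen's inequality, the denominator is at least $B^{-1}u\exp\{u^{-1}\int_0^uL_f\}$. □

Suppose $u\le\theta\le1$ and $\rho>1+\max|X_i|$. The integrand in (3) then vanishes for $r\ge\rho$, so
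$$T_f(\theta)=-D_f(\theta)+\int_{[n^{-3},\rho)}W(\theta,r)\,\mu_f(dr),\tag{4}$$
where
$$W(\theta,r)=Z(\theta,r)-\frac1u\int_0^uZ(s,r)\,ds,\qquad 
D_f(\theta)=\frac nu\int_{[n^{-3},\rho)}\int_0^u\{m(s,r)-m(\theta,r)\}\,ds\,\mu_f(dr).$$
By (2), restricting the range of $r$ can only decrease $D_f$. Negative values of $\theta$ are always treated by reflection.

**Lemma 3.4** *W.h.p., $\int_{|\theta|>1}|\theta|\,d\Pi_{f,\pi}\le e^{-cn}$ for all $f$ and $\pi$.*

PROOF. Take $u=\delta$ and $\theta>1$, and split (3) at a fixed $R>\max(R_0,2)$. By (1), (2) and Lemmas 3.1(a) and 3.2(a), the part $r<R$ is at most $-c_1n+o(n)$, where $c_1>0$ does not depend on $R$.

For $r\ge R$ the integrand is at most $\#\{i:|X_i|+1>r\}$. This part is therefore at most $C\sum_iH(X_i)1\{|X_i|>R-1\}$, which is below $c_1n/2$ w.h.p. if $R$ is large. Hence $T_f(\theta)\le-c_1n/3$.

Let $Y=n+2\max|X_i|$. Since $\log|x|\le H(x)+C$, we have $\log Y=o_P(n)$, and Lemma 3.3 disposes of $1<\theta\le Y$. For $\theta>Y$ the likelihood is at most $\theta^{-n}$. The denominator of the posterior is at least $B^{-1}\delta\exp\{-C\sum H(X_i)\}\ge e^{-Cn}$ w.h.p. So this last region contributes at most $e^{Cn}n^{2-n}$. □

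**Lemma 3.5** *(a) Fix $0<b\le t<K$, let $u=b\delta$, and put $a_r=\log^+(r/\delta)/\log n$. Uniformly in $t\le\tau\le K$ and $0<r<1$,*
$$W(\tau\delta,r)\le\sigma\Big[2\{p(0)(\tau-2b/3)\,a_r\}^{1/2}+o_P(1)\Big].$$

*(b) Fix $0<a<1/3$ and $K,\eta>0$. Let $h$ be absolutely continuous, with $h(0)=0$ and $\int h'^2<4p(0)a$. W.h.p. there is $r\in[\delta n^a/2,\delta n^a]$ such that*
$$\sup_{|\tau|\le K}|Z(\tau\delta,r)-Z(0,r)-\sigma h(\tau)|\le\eta\sigma.$$

PROOF. (a) For fixed $\tau$ and $r$, $W(\tau\delta,r)$ is almost surely the centred sum of the variables $\chi(X_i)$, where
$$\chi(x)=w\Big(\frac{x-r}\delta\Big)-w\Big(\frac{x+r}\delta\Big),\qquad w(y)=\min(y/b,1)\,1\{0<y\le\tau\}.$$
Here $w\ge0$ and $\int w^2=\tau-2b/3$. So $|\chi|\le1$ and $E\chi(X_1)^2\le2p(0)\delta(\tau-2b/3)$. As $\sigma=o(n\delta)$, Bernstein's inequality gives, uniformly for bounded $x>0$,
$$P\{W(\tau\delta,r)>x\sigma\}\le n^{-x^2/\{4p(0)(\tau-2b/3)\}+o(1)}.$$

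Place $(\tau\delta,r)$ on a grid of mesh $\delta/\log n$. By (1), this changes $W$ by $O(\sqrt{n\delta})=o(\sigma)$. For fixed $a\ge0$ there are $O(n^a\log^2n)$ grid points with $r\le\delta n^a$. A union bound proves the inequality on this range with $a$ in place of $a_r$. Applying this to an arbitrarily fine finite set of values $a\in[0,1/3]$ proves (a).

(b) We may take $K$ to be an integer. Fix an integer $\ell$, and put $d_i=h(i/\ell)-h((i-1)/\ell)$ for $-K\ell<i\le K\ell$. Choose at least $cn^a$ radii in $[\delta n^a/2,\delta n^a]$, spaced $3K\delta$ apart. To each radius $r$ attach the right and left cells
$$r+\delta\Big(\frac{i-1}\ell,\frac i\ell\Big],\qquad -r+\delta\Big[\frac{i-1}\ell,\frac i\ell\Big).$$
All these cells are disjoint, and each has expected count $(1+o(1))n\delta p(0)/\ell$. Call $r$ good if, for every $i$, the centred counts of its right and left cells are within $\sqrt{n\delta}$ of $\sigma d_i/2$ and $-\sigma d_i/2$ respectively.

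Suppose first that the sample size is Poisson with mean $n$, so that the counts are independent Poisson variables. By Stirling's formula, a given radius is good with probability
$$n^{-\ell\sum d_i^2/(4p(0))+o(1)}.$$
Since $\ell\sum d_i^2\le\int h'^2<4p(0)a$, the probability that no radius is good is at most $\exp(-n^c)$. Conditioning on the sample size being $n$ multiplies this by at most $C\sqrt n$. So w.h.p. the original sample has a good radius.

For a good radius, $Z(\tau\delta,r)-Z(0,r)=\sigma h(\tau)+o(\sigma)$ at the points $\tau=i/\ell$. Between these points, (1) and the Cauchy–Schwarz inequality for $h$ bound the further error by $C\sigma\ell^{-1/2}$. Take $\ell$ large. □

We can now describe the log likelihoods that the class is able to produce.

**Lemma 3.6** *Let $\gamma<1/3$ and $K,\eta>0$. Let $h$ be absolutely continuous, with $h(0)=0$ and $\int h'^2\le A^2$. W.h.p. there is $f\in\mathcal F_n$ such that*
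$$\sup_{|\tau|\le K}\Big|\frac1v\sum_i\log\frac{f(X_i-\tau\delta)}{f(X_i)}-h(\tau)+\frac{J\tau^2}2\Big|\le\eta.$$

PROOF. After shrinking $h$ slightly, we may assume $\int h'^2<A^2$. Take $f_0$ from Lemma 3.2(c), and fix a large integer $\ell$. For $j=1,\dots,\ell-2$, apply Lemma 3.5(b) with $a=a_j=j\lambda/\ell$ to the function $2\{p(0)a_j\}^{1/2}h/A$. This yields radii $r_1<\dots<r_{\ell-2}$. Define
$$f(x)=f_0(x)\exp\Big\{\frac{\lambda\log n}{\ell}\sum_j1\{|x|\le r_j\}\Big\}.$$
The function $f-f_0$ is a product of two nonnegative even functions that are nonincreasing in $|x|$. Its integral is at most
$$C\sum_jr_j\,n^{(\ell-1-j)\lambda/\ell}\le C\ell\,n^{-\gamma-\lambda/\ell}\log n=o(\epsilon_n).$$
As $\int q_0<1$, it follows that $f\in\mathcal F_n$ for large $n$.

The log likelihood ratio for $f$ is that for $f_0$ plus
$$\frac{\lambda\log n}{\ell}\sum_j\{N(\tau\delta,r_j)-N(0,r_j)\}.$$
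Since $p'(x)=O(|x|)$ near zero, (2) gives $n|m(\tau\delta,r_j)-m(0,r_j)|\le Cvr_j=o(\sigma)$. So $N$ may be replaced by $Z$. Up to an arbitrarily small multiple of $v$, the last display is therefore $c_\ell\,v\,h(\tau)$, where
$$c_\ell=\frac{2p(0)^{1/2}}A\sum_j\frac\lambda\ell\,a_j^{1/2}\ \longrightarrow\ \frac{2p(0)^{1/2}}A\cdot\frac23\lambda^{3/2}=1\qquad(\ell\to\infty).$$
Take $\ell$ large and $J'$ close to $J$. □

For $t\ge\kappa$, let $b=b(t)$ be the unique root in $(0,\kappa]$ of $3tb^2-2b^3=\kappa^3$, and put
$$I(t)=\tfrac12J\,(t-b)^2.$$
Thus $I(\kappa)=0$, and $I(t)>0$ for $t>\kappa$. We now come to the main result.

**Theorem 3.1** *Assume (A), (B) and the condition on $\Gamma$, and let $0\le\gamma<1/3$. With $\delta=n^{-1/3}\log n$, the following limits hold in probability.*

*(i) If $-\kappa\le t_1<t_2\le\kappa$, then $\overline P(t_1\delta<\theta-\theta_0<t_2\delta)\to1$.*

*(ii) If $t\ge\kappa$, then*
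$$\frac{\log\overline P(|\theta-\theta_0|\ge t\delta)}{n^{1/3}\log^2n}\to-I(t).$$

*(iii) The supremum and infimum of the posterior mean of $(\theta-\theta_0)/\delta$ tend to $\kappa$ and $-\kappa$. Also $\Lambda_n/\delta\to2\kappa$.*

PROOF. *Upper bound in (ii).* Let $b=b(t)$ and $u=b\delta$, and define $\rho>0$ by $H(\rho)=n^{1/3}$. Then $\rho\to\infty$. Since $EH(X_1)^3<\infty$, w.h.p. $\rho>1+\max|X_i|$. We estimate the terms of (4) at $\theta=\tau\delta\in[t\delta,1]$.

For $r\ge1$ and $0\le s\le\theta$, the difference $Z(\theta,r)-Z(s,r)$ involves two intervals, each of probability at most $\theta p(r-1)$. By (1) and Lemma 3.1,
$$\int_{[1,\rho)}W\,d\mu_f\le C(n\theta\log n)^{1/2}+CH(\rho)\log n=C\sigma(\sqrt\tau+1).\tag{5}$$

Now fix a large $K$, and suppose $\tau\le K$. Fubini's theorem and Lemma 3.1(a) give
$$\int_{(0,1)}\sqrt{a_r}\,\mu_f(dr)=\int_0^{1/3}\mu_f\big((\delta n^a,1)\big)\,d\sqrt a\le\log n\int_0^\lambda(\lambda-a)\,d\sqrt a+C=\tfrac23\lambda^{3/2}\log n+C.\tag{6}$$
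Also $\mu_f[n^{-3},1)\le C\log n$. Hence, by Lemma 3.5(a),
$$\int_{[n^{-3},1)}W\,d\mu_f\le v\{A(\tau-2b/3)^{1/2}+o_P(1)\}.$$

By (2), $m(s,r)-m(\theta,r)=|p'(r)|(\theta^2-s^2)+o(\delta^2)$ uniformly for $r\in(1/R,R)$, and this range has bounded $\mu_f$-measure. Lemma 3.2(b) then gives
$$D_f(\theta)\ge v\{J(\tau^2/2-b^2/6)-o(1)\}.$$
Altogether $T_f(\tau\delta)\le-v\{G(\tau)-o_P(1)\}$, where
$$G(\tau)=J(\tau^2/2-b^2/6)-A(\tau-2b/3)^{1/2}.$$
The equation for $b$ says that $A=Jb(t-2b/3)^{1/2}$. It follows that $G(t)=I(t)$, and that $G'(\tau)\ge J(t-b/2)>0$ for $\tau\ge t$.

For $K<\tau\le1/\delta$ cruder bounds suffice. By (1), the integral of $W$ over $[n^{-3},1)$ is at most $Cv\sqrt\tau$. By Lemma 3.2(a), $D_f(\theta)\ge cv\tau^2$. These constants do not depend on $K$, so together with (5) we get $T_f\le-vI(t)$ on this range if $K$ is large.

Lemmas 3.3 and 3.4 now yield
$$\overline P(|\theta|\ge t\delta)\le\exp\{-v(I(t)-o_P(1))\}.\tag{7}$$

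*Lower bound in (ii).* Let $h'(\tau)=J\min(\tau,b)$ on $(0,t)$ and $h'=0$ elsewhere. Then $\int h'^2=J^2b^2(t-2b/3)=A^2$. The function $\Psi(\tau)=h(\tau)-J\tau^2/2$ satisfies $\Psi\le0$ and $\Psi(t)=-I(t)$.

Take $f$ from Lemma 3.6 with $K=t+1$. By (7), its posterior gives $[-K\delta,K\delta]$ probability tending to one. Conditionally on that interval, the probability of $[t\delta,(t+\zeta)\delta]$, for $0<\zeta<1$, is at least
$$\frac{\zeta}{2KB^2}\exp\Big\{v\Big(\min_{[t,t+\zeta]}\Psi-2\eta\Big)\Big\}.$$
Let $\zeta$ and $\eta$ be small. This proves (ii).

*Proof of (i).* Pick $t\in(t_1,t_2)$. By symmetry we may assume $t\ge0$. Let $h'(\tau)=J\tau+\zeta$ on $(0,t)$ and $h'=0$ elsewhere. Since $J^2t^3/3<A^2$, we have $\int h'^2\le A^2$ for small $\zeta>0$. The function $\Psi=h-J\tau^2/2$ increases strictly up to $t$ and decreases strictly afterwards.

Apply Lemma 3.6 with $K=\kappa+1$. Choose $\eta$ less than a third of the gap between $\Psi(t)$ and the maximum of $\Psi$ outside $(t_1,t_2)$. Comparing with a small neighbourhood of $t$, we see that the conditional posterior probability of $(t_1\delta,t_2\delta)$ given $|\theta|\le K\delta$ tends to one. By (7) the conditioning can be removed.

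*Proof of (iii).* For $t>\kappa$, (7) and Lemma 3.4 show that $\int_{|\theta|\ge t\delta}|\theta|\,d\Pi_{f,\pi}=o_P(\delta)$ uniformly. Together with (i), this gives the limits of the extreme posterior means.

By (7), $\Lambda_n\le2t\delta$ w.h.p. for each $t>\kappa$. By (i), for each small $\zeta>0$, w.h.p. every interval of lower probability at least $1-\alpha$ meets both $(-\kappa\delta,(\zeta-\kappa)\delta)$ and $((\kappa-\zeta)\delta,\kappa\delta)$. Hence $\Lambda_n\ge2(\kappa-\zeta)\delta$. □

## 4 Application to Bayesian Robustness

The limits in Theorem 3.1 are the same for every admissible class $\Gamma$. At this order, therefore, uncertainty in the prior adds nothing to uncertainty in the likelihood. We give three examples, in which $\phi$ denotes the standard normal density.

**Example 1:** Take the setting of Example 2 of Shyamalkumar (1996), with $g=\phi$, $\epsilon=0.1$ and the Lebesgue prior, and let the data be normal. By Lemma 3.1(b) and the Cauchy–Schwarz inequality, every $f$ in the class satisfies
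$$J(f)\ge(1-\epsilon)\int\frac{x^2\phi^2}{f}\ge(1-\epsilon)\Big(\int|x|\phi\Big)^2>0.572.$$
As $J(\phi)=1$, we obtain $0.42<\kappa<0.63$.

For three samples of size four, Shyamalkumar found lower bounds between $0.718$ and $0.916$ on the posterior probability of the usual 95% interval. By Theorem 3.1(i), the true infimum tends to zero as $n$ grows, although the base model is exactly correct. On the other hand, the interval $\bar X\pm0.63\,n^{-1/3}\log n$ has lower posterior probability tending to one. □

**Example 2:** In the same report, mixtures of three uniform densities came very close to the infimum. This does not persist in large samples. In the setting of Theorem 3.1, restrict $q$ to mixtures of at most $k$ uniforms, with arbitrary weights and radii, and put
$$\kappa_k=\kappa\Big\{1-\frac3{8(k+1)^2}\Big\}^{2/3}.$$
We claim that for $\kappa_k<t<\kappa$, the infimum of the posterior probability of $|\theta-\theta_0|<t\delta$ tends to *one* over the restricted class, and to *zero* over the full class.

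The second statement is Theorem 3.1(i). For the first, note that on $(0,1)$ the measure $\mu_f$ now consists of at most $k$ atoms and a bounded density. So, up to $O(1/\log n)$, the function $a\mapsto\mu_f((\delta n^a,1))/\log n$ is a step function with at most $k$ jumps, lying below $(\lambda-a)^+$.

This step function is constant on some interval $(a',a'+d)\subset[0,\lambda]$ with $d=\lambda/(k+1)$. The coefficient $\frac23\lambda^{3/2}$ in (6) can therefore be reduced by
$$\int_{a'}^{a'+d}(a'+d-a)\,d\sqrt a\ge\frac{\lambda^{3/2}}{4(k+1)^2}.$$
The proof of (7) then applies with $A$ multiplied by $1-3/\{8(k+1)^2\}$, that is, with $\kappa_k$ in place of $\kappa$. □

**Example 3:** We finally ask how small the contamination must be for the usual analysis to survive. For normal data there are three regimes.

| Contamination $\epsilon n^{-\gamma}$ | Limit of $\log\Lambda_n/\log n$ |
|---|---|
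| $0\le\gamma\le1/3$ | $-1/3$ |
| $1/3\le\gamma\le1$ | $-(1+\gamma)/4$ |
| $\gamma\ge1$ | $-1/2$ |

Table 1: Exponent of the length of the shortest robust credible interval.

**Theorem 4.1** *Let $g=p=\phi$, and let the prior be Lebesgue measure. The limits in Table 1 hold in probability. If $\gamma<1$, the lower posterior probability of the usual credible interval tends to zero in probability. If $\gamma>1$, then $\sup_{f\in\mathcal F_n}\|\Pi_f-\Pi_\phi\|\to0$ in probability, where $\|\cdot\|$ is the variation distance.*

PROOF. The classes are nested and contain $\phi$. In view of Theorem 3.1, it is enough to treat $1/3<\gamma<1$ and to prove the last assertion. Put $\rho=2\sqrt{\log n}$, so that $\rho>1+\max|X_i|$ w.h.p.

*Upper bound for $1/3<\gamma<1$.* Let $\xi=(\epsilon_n/n)^{1/4}$. Then $n\xi^2=(n\epsilon_n)^{1/2}$ grows like a positive power of $n$. Fix $\eta>0$, and use (4) with $u=\xi$ and $n^\eta\xi\le\theta\le1$. By Lemma 3.2(a), $D_f(\theta)\ge cn\theta^2$.

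Write $\mu_f(dr)=r\,dr-d\psi(r)$, where $\psi=\log\{f/((1-\epsilon_n)\phi)\}\ge0$. We have
$$\int_0^\infty\{Z(\theta,r)-Z(s,r)\}\,r\,dr=(\theta-s)\sum_iX_i,$$
and radii outside $[n^{-3},\rho)$ contribute $o(1)$ to this integral. So the term $r\,dr$ contributes $O_P(\theta\sqrt n)$ to (4).

By Lemma 3.1(b), $d\psi\le r(1-e^{-\psi})\,dr\le r\psi\,dr$. The total variation of $\psi$ on a subinterval of $(0,\rho]$ is thus at most $1+\rho^2$ times its supremum there. On $[n^{-3},\rho]$ we also have
$$\psi(r)\le C\min\{\log n,\ \epsilon_n/(r\phi(r))\}.$$

Divide $[n^{-3},\rho)$ into $O(\log n)$ pieces, dyadic below $1$ and of length at most one above $1$. Let $\omega$ be the value of $r\phi(r)$ at the left end of a piece. On that piece $r\phi(r)=\omega n^{o(1)}$, and $\min\{m(s,r),1-m(s,r)\}\le\omega n^{o(1)}$ for $|s|\le1$. Apply (1) to the window or to its two complementary half lines. The piece then contributes to $\int|W|\,|d\psi|$ at most
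$$n^{o(1)}\min(1,\epsilon_n/\omega)\,(\sqrt{n\omega}+1)\le n^{o(1)}(n\epsilon_n)^{1/2}.$$
Hence w.h.p. $T_f(\theta)\le-cn\theta^2/2$ throughout the range. Lemmas 3.3 and 3.4 give $\overline P(|\theta|\ge n^\eta\xi)\to0$.

*Lower bound for $1/3<\gamma<1$.* The function $f=(1-\epsilon_n)\phi\cdot(1+1\{|x|\le\epsilon_n\})$ belongs to $\mathcal F_n$. On $|\theta|\le2\xi$, its log likelihood equals a constant plus
$$(\log2)\,Z(\theta,\epsilon_n)+O_P(n\xi^2).$$
Put $a=(3\gamma-1)/4$, so that $\xi/\epsilon_n$ is of order $n^a$, and put $\sigma'=(4\phi(0)n\epsilon_n\log n)^{1/2}$. Fix $0<\eta<\min\{a,(1-\gamma)/4\}$.

Bernstein's inequality gives $P\{Z(\theta,\epsilon_n)>x\sigma'\}\le n^{-x^2+o(1)}$. By (1), $Z(\cdot,\epsilon_n)$ oscillates by $o(\sigma')$ over distances $\epsilon_n/\log n$. A union bound therefore gives
$$\sup_{|\theta|\le n^{-\eta}\xi}Z(\theta,\epsilon_n)\le\sigma'\{\sqrt{a-\eta}+o_P(1)\}.$$

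There are at least $cn^a$ disjoint windows of radius $\epsilon_n$ centred in $[-\xi,\xi]$. Under Poisson sampling, each independently has $Z\ge\sigma'\sqrt{a-\eta/2}$ with probability $n^{-a+\eta/2+o(1)}$. As in Lemma 3.5(b), w.h.p. one of them does so in the original sample. The inequality persists, up to $o(\sigma')$, on an interval of length $\epsilon_n/\log n$.

Since $\sigma'$ dominates both $n\xi^2$ and $\log n$, we conclude that $\Pi_f(|\theta|\le n^{-\eta}\xi)\to0$. This interval contains the usual one w.h.p. Meanwhile $\Pi_\phi$ concentrates on $|\theta|\le n^{-1/2}\log n$. Hence $\Lambda_n\ge n^{-\eta}\xi/2$ w.h.p.

*The case $\gamma>1$.* Fix $0<\eta<\min(\gamma-1,1/4)$ and put $d=n^{-1/2+\eta}$. By the upper bound and nesting, $\underline P(|\theta|\le d)\to1$. The density of $\Pi_f$ relative to $\Pi_\phi$ is proportional to $\prod(1+y_i)$, where
$$y_i(\theta)=\frac{\epsilon_nq(X_i-\theta)}{(1-\epsilon_n)\phi(X_i-\theta)}\ge0.$$
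So it suffices to show that $\int_{|\theta|\le d}\{\prod(1+y_i)-1\}\,d\Pi_\phi\to0$ uniformly in $q$.

For $1<|X_i|\le\rho$ we have $y_i\le C\epsilon_n/\phi(X_i)$. These bounds sum to $O_P(n\epsilon_n\rho)=o_P(1)$, so the corresponding factors can be discarded.

For the remaining indices, $y_i\le C\epsilon_nq(X_i-\theta)$. Order them by distance from $\theta$. If $i$ comes after $j$, then $q(X_i-\theta)\le1/|X_i-X_j|$. Telescoping the product gives, w.h.p.,
$$\prod(1+y_i)-1\le C\epsilon_n\sum_jq(X_j-\theta)V_j,\qquad V_j=\prod_{i\ne j}\Big(1+\frac{C\epsilon_n}{|X_i-X_j|\vee n^{-3}}\Big).$$
Here $E(V_j\mid X_j)\le(1+C\epsilon_n\log n)^n\le2$ for large $n$. Also $\int_{|\theta|\le d}q(X_j-\theta)\,d\Pi_\phi$ is at most $\sqrt n$ if $|X_j|\le2d$, and at most $1/|X_j|$ otherwise. The resulting bound does not involve $q$, and its expectation is at most
$$Cn\epsilon_n(d\sqrt n+\log n)=O(n^{1-\gamma+\eta})\to0.\qquad\square$$

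Thus, in this example, the usual analysis fails to be robust as soon as the class allows an expected number $n\epsilon_n$ of contaminated observations that grows like a power of $n$. For $1/3\le\gamma\le1$ we have found only the exponent of $\Lambda_n$. Its finer behaviour there remains open, as does the extension of Theorem 3.1 to vector parameters.
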